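# Training a Wide Network Without Leaving Its Initial Law: A Change-of-Measure Proof of Input-Weight Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Boopathy and Fiete (2022) state that the weight changes of a wide neural network align with error-weighted input correlations, and that two backpropagation-free learning rules track gradient descent. We derive both results from one principle: a quantity that is small on average at initialization is also small along gradient flow. The principle follows from Liouville's formula, and it reduces the problem to Gaussian estimates for an untrained network. We obtain the stated rates in every layer, with no logarithmic factors, no condition on the ratios of the widths, and only two bounded derivatives of the activation.

## 1 Introduction

In the Neural Tangent Kernel (NTK) regime, the activations and feedback signals of a wide network hardly move during training. Boopathy and Fiete (2022) draw two conclusions from this. Writing $m$ for the smallest hidden width, their Proposition 1 says that weight changes and input correlations agree up to a normalized error $O(1/m)$. Their Proposition 2 says that the learning rules Align-zero and Align-ada reproduce the outputs of gradient descent up to $O(m^{-1/2})$.

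The usual obstacle to proving such statements is that trained weights are neither independent nor Gaussian. One therefore follows all weights, activations and Jacobians through training, and shows that bounds on each sustain the bounds on the others. We follow a single scalar instead: the density of the trained parameters relative to the initial ones. It stays bounded in probability however wide the network is, so estimates at initialization apply during training.

Our contributions are these:

- We prove a transfer principle from initialization to training, with a constant independent of the widths.
- We deduce alignment by evaluating three time derivatives at initialization. This includes the first layer, which the original argument does not cover.
- We deduce the equivalence of the learning rules from the forward pass, without estimating the Jacobian of an Align-trained network.

## 2 Related Work

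**Wide networks during training.** The original proof adapts the differential inequalities of Jacot et al. (2018); see also Lee et al. (2019). Liu et al. (2020) bound the Hessian on a ball around initialization by $m^{-1/2}$, up to logarithms. First-layer alignment needs the finer fact that a kernel drifts by only $1/m$. Dyer and Gur-Ari (2019) predicted this order by Gaussian moment calculations, and our Lemma 3 is a calculation of that kind. Huang and Yau (2019) proved it up to logarithms through a hierarchy of kernels. They assume equal widths and a smoother activation, and they reach much longer times than we do.

**Gaussian measures under flows.** Controlling the density of a flow by exponential moments of its Gaussian divergence is an idea of Cruzeiro (1983), developed by Ambrosio and Figalli (2009). Our Lemma 2 is a truncated version of that argument. Using a measure to carry static estimates along a flow is familiar from Bourgain (1994). The closest work in machine learning is Clerico et al. (2022), who use the same density formula to prove generalization bounds. For wide networks, they take stability of training as an input. We argue in the opposite direction.

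## 3 Alignment of Weights with Inputs

### 3.1 Setting

Fix the depth $N\ge2$ and the input and output dimensions $m_0,m_N$. The network is

$$\phi_0=\frac{x}{\sqrt{m_0}},\qquad z_l=W_l\phi_{l-1}+b_l,\qquad \phi_l=\frac{\sigma(z_l)}{\sqrt{m_l}},\qquad f=z_N,$$

where $\sigma'$ and $\sigma''$ are bounded. As in Jacot et al. (2018), the vector $\theta$ of all weights and biases starts with the standard Gaussian law $\gamma$. Set

$$m=\min(m_1,\dots,m_{N-1}),\qquad \varepsilon=m^{-1/2}.$$

We use $|\cdot|$ for the Euclidean norm of a vector or array and $\|\cdot\|$ for the operator norm.

Let $\mathbb E_x$ average over a finitely supported training distribution. Write $r(x)=f(x)-y(x)$ for the residual and $g_l(x)=\nabla_{b_l}f(x)\in\mathbb R^{m_l\times m_N}$ for the feedback Jacobian. Gradient flow is

$$\dot\theta_t=v(\theta_t),\qquad v=-\eta\nabla\mathcal L,\qquad \mathcal L=\tfrac12\mathbb E_x|r|^2.$$

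Layer by layer, it reads

$$\dot W_l=-\eta\,\mathbb E_x[g_l\,r\,\phi_{l-1}^T],\qquad \dot b_l=-\eta\,\mathbb E_x[g_l\,r].\tag{1}$$

A superscript $(t)$ denotes evaluation at $\theta_t$. The flow exists for all $t\ge0$ because $\int_0^t|\dot\theta_s|^2ds\le\eta\mathcal L(\theta_0)$.

Fix a time $T$. Inputs range over the training set and any fixed finite set of test points. Constants $C$ may depend on everything fixed so far, but never on the hidden widths. As the initialization is random, rates are meant in probability: $X=O_P(a)$ means that for each $\alpha>0$ there is a constant $C_\alpha$ with $\mathbb P(|X|>C_\alpha a)\le\alpha$ whenever $m$ is large enough.

### 3.2 Alignment at large width

With the integrated error $\delta^{(t)}(x)=\eta\int_0^t r^{(s)}(x)\,ds$, the two correlation matrices of Boopathy and Fiete are

$$\Delta_l^{(t)}=(W_l^{(t)}-W_l^{(0)})^T(W_l^{(t)}-W_l^{(0)}),$$

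$$\Sigma_{l,t}=m_{l-1}\,\mathbb E_{x,x'}\Big[\phi_{l-1}^{(0)}(x)\;\delta^{(t)}(x)^Tg_l^{(0)}(x)^Tg_l^{(0)}(x')\,\delta^{(t)}(x')\;\phi_{l-1}^{(0)}(x')^T\Big].$$

They denote the second by $\Sigma^{(0)}_{l,q_l^{(t)}}$.

**Proposition 1.** *For every $l=1,\dots,N$,*

$$\sup_{t\le T}\frac1{\sqrt{m_{l-1}}}\Big\|\frac{\Sigma_{l,t}}{m_{l-1}}-\Delta_l^{(t)}\Big\|=O_P(1/m).$$

The proof is in Appendix A. The original statement also assumes bounded residuals. We do not need that assumption, since the loss decreases.

### 3.3 Discussion

The original proof bounds weights, activations and Jacobians along three different trajectories. Two of its steps do not hold in the stated generality.

1. It treats $\|W_l^{(0)}\|/\sqrt{m_{l-1}}$ as bounded. This quantity has order $1+\sqrt{m_l/m_{l-1}}$, which diverges in the first layer and when successive width ratios diverge.
2. It uses $\|W_l^{(t)}-W_l^{(0)}\|/\sqrt{m_{l-1}}=O(m^{-1/2})$. For $l=1$ the left side has order one, already for a linear network with one hidden layer.

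Our proof needs neither bound. All inductions over layers take place at initialization, where the next layer is an independent Gaussian matrix.

## 4 Learning Rules with Frozen Feedback

The Align rules evolve a second parameter vector $\tilde\theta_t$ from $\tilde\theta_0=\theta_0$. They use (1), with the three factors evaluated at the following points.

| Rule | $g_l$ | $r$ | $\phi_{l-1}$ |
|---|---|---|---|
| Gradient flow | $\theta_t$ | $\theta_t$ | $\theta_t$ |
| Align-zero | $\theta_0$ | $\tilde\theta_t$ | $\theta_0$ |
| Align-ada | $\theta_0$ | $\tilde\theta_t$ | $\tilde\theta_t$ |

**Proposition 2.** *For either Align rule and every fixed input $x$,*

$$\sup_{t\le T}|f(x;\tilde\theta_t)-f(x;\theta_t)|=O_P(m^{-1/2}).$$

Appendix B proves this, along with the same bound for $\sup_{t\le T}|\tilde\theta_t-\theta_t|$.

## 5 Conclusion

Alignment and the equivalence of the learning rules both follow from properties of an untrained network, because training changes the law of the parameters by a factor that is bounded in probability. The method relies on Gaussian initialization and a fixed time horizon, as in the original statements. We have not optimized the dependence of the constants on $T$ or on the confidence level.

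## References

- Ambrosio, L. and Figalli, A. On flows associated to Sobolev vector fields in Wiener spaces: an approach à la DiPerna–Lions. *J. Funct. Anal.* 256, 2009.
- Boopathy, A. and Fiete, I. How to train your wide neural network without backprop: an input-weight alignment perspective. *ICML*, 2022. arXiv:2106.08453.
- Boucheron, S., Lugosi, G. and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Bourgain, J. Periodic nonlinear Schrödinger equation and invariant measures. *Comm. Math. Phys.* 166, 1994.
- Clerico, E., Farghly, T., Deligiannidis, G., Guedj, B. and Doucet, A. Generalisation under gradient descent via deterministic PAC-Bayes. arXiv:2209.02525, 2022.
- Cruzeiro, A. B. Équations différentielles sur l'espace de Wiener et formules de Cameron–Martin non-linéaires. *J. Funct. Anal.* 54, 1983.
- Dyer, E. and Gur-Ari, G. Asymptotics of wide networks from Feynman diagrams. arXiv:1909.11304, 2019.
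- Huang, J. and Yau, H.-T. Dynamics of deep neural networks and neural tangent hierarchy. arXiv:1909.08156, 2019.
- Jacot, A., Gabriel, F. and Hongler, C. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- Lee, J. et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.
- Liu, C., Zhu, L. and Belkin, M. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.
- Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.

## Appendix

### A Proof of Proposition 1

Lemma 1 bounds the size of an untrained network. Lemma 2 is the transfer principle, and Lemma 3 bounds the derivatives to which we apply it.

Derivatives $\nabla$ and $D$ of network quantities are taken in $\theta$. We write $X\lesssim a$ if $(\mathbb E|X|^p)^{1/p}\le C_pa$ for every $p\ge1$ when $\theta\sim\gamma$. Such bounds can be added and multiplied, by the Minkowski and Hölder inequalities.

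We use four textbook facts. Here $w$ is a standard Gaussian vector. For a bounded set $S$, put $\operatorname{rad}S=\sup_{s\in S}|s|$ and $\operatorname{wid}S=\mathbb E\sup_{s\in S}w\cdot s$.

- **Moments.** A centered Gaussian vector $\xi$ satisfies $\mathbb E|\xi|^{2p}\le(2p-1)!!\,(\mathbb E|\xi|^2)^p$ for integers $p\ge1$.
- **Poincaré.** A polynomial map $h$ satisfies $\mathbb E|h(w)|^2\le|\mathbb Eh(w)|^2+\mathbb E|Dh(w)|^2$ (Boucheron et al., 2013, Theorem 3.20).
- **Lipschitz maps.** If $h$ is $L$-Lipschitz, then $\operatorname{wid}h(S)\le L\operatorname{wid}S$. If $h$ is also real-valued, then $h(w)-\mathbb Eh(w)\lesssim L$ (Vershynin, 2018, Theorems 7.2.11 and 5.2.2).
- **Chevet.** A standard Gaussian matrix $W$ with $n$ rows satisfies $\mathbb E\operatorname{rad}(WS)\le C(\operatorname{wid}S+\sqrt n\operatorname{rad}S)$ (Vershynin, 2018, Theorem 8.7.1).

Note that $\operatorname{rad}(WS)$ and $\operatorname{wid}(WS)$ are $(\operatorname{rad}S)$-Lipschitz functions of $W$.

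A *neuron* $Z$ is a coordinate of some $z_{l+1}(x)$. Thus $Z=w\cdot\phi_l+b$, with $(w,b)$ independent of the first $l$ layers. For the operator $\mathcal A=\operatorname{tr}\nabla^2-\theta\cdot\nabla$, differentiation gives

$$\begin{gathered}|\nabla Z|^2=1+|\phi_l|^2+|(D\phi_l)^Tw|^2,\qquad \mathcal AZ=w\cdot\mathcal A\phi_l-Z,\\ \mathcal A\,\sigma(Z)=\sigma'(Z)\,\mathcal AZ+\sigma''(Z)|\nabla Z|^2.\end{gathered}\tag{2}$$

**Lemma 1.**

*(a) Every neuron satisfies $Z,\ \nabla Z,\ \mathcal AZ\lesssim1$.*

*(b) On a set $G$ with $\gamma(G^c)\le C\varepsilon^2$, determined by the hidden layers, $|\phi_l|+|D\phi_l|+|\mathcal A\phi_l|\le C$ for all $l<N$.*

*(c) Every hidden layer satisfies $\|Dz_l\|\lesssim\varepsilon\sqrt{m_l}$, and hence $\|D\phi_l\|\lesssim\varepsilon$.*

*Proof.* Fix an input. Let $Q_l$ be the average of $1+Z^4+|\nabla Z|^4+(\mathcal AZ)^2$ over the neurons of layer $l$, and let $Q_0=1$. By (2) and Jensen's inequality,

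$$|\phi_l|^4+|D\phi_l|^4+|\mathcal A\phi_l|^2\le CQ_l.$$

Given the first $l$ layers, the terms averaged in $Q_{l+1}$ are independent. By (2) and the Gaussian moment bound, each has conditional $L^p$ norm at most $C_pQ_l$. Induction gives $Q_l\lesssim1$ and (a). Chebyshev's inequality gives $\mathbb P(Q_{l+1}>CQ_l)\le C/m_{l+1}$, and a union bound over hidden layers and inputs gives (b).

For (c), induct from $D\phi_0=0$. Apply Chevet's inequality and Lipschitz concentration to the image of the unit ball under $D\phi_l$. This set has radius $\|D\phi_l\|\lesssim\varepsilon$ and width at most $|D\phi_l|\lesssim1$. Hence

$$\|Dz_{l+1}\|\le1+|\phi_l|+\|W_{l+1}D\phi_l\|\lesssim1+\varepsilon\sqrt{m_{l+1}}\le2\varepsilon\sqrt{m_{l+1}}.\qquad\square$$

**Lemma 2 (transfer).** *Let $\Phi\ge0$ be a Borel function with $\mathbb E\Phi(\theta_0)\le1$. For $2\le R\le m$,*

$$\mathbb P\Big(\int_0^T\Phi(\theta_t)\,dt>R\Big)\le\frac C{\log R}.$$

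*In particular, $\mathbb E|F(\theta_0)|\le Ca$ implies $\int_0^T|F(\theta_t)|\,dt=O_P(a)$.*

*Proof.* By Liouville's formula, the injective map $\theta_0\mapsto\theta_t$ has Jacobian determinant $\exp\int_0^t\operatorname{div}v(\theta_s)\,ds$. (The formula applies since $v$ is differentiable and locally Lipschitz.) The Gaussian density at $\theta_t$ is $\exp(-\int_0^t\theta_s\cdot v(\theta_s)\,ds)$ times its value at $\theta_0$. Put

$$V=|\operatorname{div}v-\theta\cdot v|,\qquad I_t=\int_0^tV(\theta_s)\,ds.$$

A change of variables gives, for every Borel $F\ge0$,

$$\mathbb E\big[e^{-I_t}F(\theta_t)\big]\le\mathbb EF(\theta_0).\tag{3}$$

It remains to bound $I_T$. We have

$$V=\eta\,\Big|\mathbb E_x\sum_k\big(|\nabla f_k|^2+r_k\,\mathcal Af_k\big)\Big|\lesssim1,$$

so $\mathbb E[V1_{G^c}]\le C\varepsilon$. On $G$, (2) gives $V\le C(1+|\xi|^2)$, where $\xi$ lists $f_k$, $\mathcal Af_k$ and $(D\phi_{N-1})^Tw$ over all output neurons and training inputs. Given the hidden layers, $\xi$ is centered Gaussian, with mean square at most $C$ on $G$. The moment bound therefore gives $\mathbb Ee^{\lambda V1_G}\le2$ for a constant $\lambda>0$.

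Let $A=\frac12\log R$ and

$$h(t)=\mathbb E\min(I_t,A)=\int_0^t\mathbb E\big[V(\theta_s)1_{I_s<A}\big]\,ds.$$

Since $u\le e^u$, on the event $I_s<A$ we have, at the point $\theta_s$,

$$\lambda V\le I_s+e^{-I_s}\big(e^{\lambda V1_G}+\lambda e^AV1_{G^c}\big).$$

By (3) and $e^A\varepsilon\le1$, this yields $\lambda h'\le h+C$. Thus $h(T)\le C$, and so $\mathbb P(I_T\ge A)\le C/A$.

Finally, (3) gives $\mathbb E\big[1_{I_T<A}\int_0^T\Phi(\theta_t)\,dt\big]\le T\sqrt R$. By Markov's inequality, the probability in the lemma is at most $C/A+T/\sqrt R\le C/\log R$. $\square$

Let $\Pi$ be the orthogonal projection onto the coordinates $b_1$.

**Lemma 3.** *Let $Z,Z',Z''$ be neurons of one layer, at possibly different inputs. Then*

$$\mathbb E|\nabla^2Z\,\nabla Z'|^2\le C\varepsilon^2,\qquad \mathbb E\big(\Pi\nabla Z''\cdot\nabla^2Z\,\nabla Z'\big)^2\le C\varepsilon^4.$$

*Proof.* Let $w,w',w''$ be rows of a standard Gaussian matrix, with repetitions allowed. We first note a bound for the forms $\sum K_{ij}w_iw'_j$ and $\sum K_{ijk}w_iw'_jw''_k$, whose coefficients are fixed scalars or vectors:

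$$\text{the } L^2 \text{ norm is at most } C\big(|K|+\text{the norms of the traces of }K\big).\tag{4}$$

A trace sets two indices equal and sums over them. The quadratic form has mean $0$ or $\sum_iK_{ii}$, and its derivative has mean square at most $4|K|^2$, so Poincaré's inequality gives (4). The cubic form has mean zero, and its derivative is a sum of three quadratic forms, each leaving one index free. Poincaré's inequality gives (4) again.

Now induct on the layer. In the first layer $\nabla^2Z=0$. In layer $l+1$, let $w,w',w''$ be the weight rows of the three neurons. Put $n=m_l$, drop the index $l$, and mark their inputs by primes. Set

$$J'=D\phi',\qquad J''=(D\phi'')\Pi,\qquad B'=(Dz)J'^T,\qquad B''=(Dz)J''^T.$$

A single subscript on a matrix denotes a row. The product rule gives

$$\nabla^2Z\,\nabla Z'=M+\sum_{i,j}(H_{ij}+K_{ij})\,w_iw'_j,$$

$$H_{ij}=n^{-1/2}\sigma'(z_i)\,\nabla^2z_i\,J'_j,\qquad K_{ij}=n^{-1/2}\sigma''(z_i)\,B'_{ij}\,\nabla z_i.$$

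The vector $M$ comes from mixed derivatives. In the coordinates $w$ it equals $(D\phi)\nabla Z'$. In the earlier layers it equals $(D\phi)^T\phi'$ if $w$ and $w'$ are the same row, and zero otherwise.

Pairing with $\Pi\nabla Z''=J''^Tw''$ turns the quadratic forms into cubic forms, with coefficients $H_{ijk}=H_{ij}\cdot J''_k$ and $K_{ijk}=K_{ij}\cdot J''_k$. All coefficients depend only on the first $l$ layers, so (4) applies conditionally on those layers.

*The term $M$.* Lemma 1 gives $M\lesssim\varepsilon$. Its pairing with $J''^Tw''$ is conditionally a centered Gaussian, with standard deviation at most $\|J''\|\,\|D\phi\|\,|\phi'|\lesssim\varepsilon^2$.

*The term $H$.* We have $J'_j=n^{-1/2}\sigma'(z'_j)\nabla z'_j$ and $J''_k=n^{-1/2}\sigma'(z''_k)\Pi\nabla z''_k$. By induction, $H_{ij}$ and $H_{ijk}$ have $L^2$ norms at most $C\varepsilon/n$ and $C\varepsilon^2/n^{3/2}$. Bounding the traces by the triangle inequality, (4) gives $C\varepsilon$ and $C\varepsilon^2$.

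*The term $K$.* For $B=B'$ or $B''$, Lemma 1 gives

$$|B_i|\lesssim\varepsilon,\qquad B_{ii}\lesssim n^{-1/2},\qquad \|B\|\lesssim\varepsilon^2\sqrt n.$$

The first bound shows that the array $(K_{ij})$ has norm $\lesssim\varepsilon$. Since $K_{ijk}=n^{-1/2}\sigma''(z_i)B'_{ij}B''_{ik}$, it also shows that $(K_{ijk})$ and its $(j,k)$ trace have norm $\lesssim\varepsilon^2$. The remaining traces are

$$\sum_iK_{ii}=\frac{(Dz)^Tc'}{\sqrt n},\qquad \Big(\sum_iK_{iik}\Big)_k=\frac{B''^Tc'}{\sqrt n},\qquad \Big(\sum_iK_{iji}\Big)_j=\frac{B'^Tc''}{\sqrt n},$$

where $c'_i=\sigma''(z_i)B'_{ii}$ and $c''_i=\sigma''(z_i)B''_{ii}$. As $|c'|,|c''|\lesssim1$, these are $\lesssim\varepsilon$, $\varepsilon^2$ and $\varepsilon^2$ respectively. Now (4) completes the induction. $\square$

**Proof of Proposition 1.** The velocity $v$ is a linear combination of a fixed number of gradients $\nabla f_k(x)$, with coefficients $\lesssim1$. Lemmas 1 and 3 therefore give, at initialization,

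$$\mathbb E|(D\phi_{l-1})v|\le C\varepsilon,\qquad \mathbb E|(\nabla^2f_k)v|\le C\varepsilon,\qquad \mathbb E\big|\Pi\nabla f_j(x)\cdot\nabla^2f_k(x')\,v\big|\le C\varepsilon^2.$$

By Lemma 2,

$$\int_0^T\big(|\dot\phi_{l-1}|+|\dot g_l|\big)\,dt=O_P(\varepsilon),\qquad \int_0^T\big|g_1(x)^T\dot g_1(x')\big|\,dt=O_P(\varepsilon^2).\tag{5}$$

In particular, $\phi_{l-1}$ and $g_l$ are $O_P(1)$ uniformly on $[0,T]$. So are the training residuals, because the loss decreases.

Integrating (1) gives

$$\Delta_l^{(t)}=\eta^2\int_0^t\!\!\int_0^t\mathbb E_{x,x'}\Big[\phi_{l-1}^{(s)}(x)\,r^{(s)}(x)^T\,g_l^{(s)}(x)^Tg_l^{(s')}(x')\,r^{(s')}(x')\,\phi_{l-1}^{(s')}(x')^T\Big]ds\,ds'.$$

The same expression with $\phi_{l-1}$ and $g_l$ frozen at time $0$ is $\Sigma_{l,t}/m_{l-1}$. By (5), the two differ by $O_P(\varepsilon)$ uniformly in $t$. This proves the proposition for $l\ge2$, where $m_{l-1}^{-1/2}\le\varepsilon$.

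For $l=1$, the factor $\phi_0$ is constant, and

$$\partial_{s'}\big[g_1^{(s)}(x)^Tg_1^{(s')}(x')\big]=g_1^{(s')}(x)^T\dot g_1^{(s')}(x')+\big(g_1^{(s)}(x)-g_1^{(s')}(x)\big)^T\dot g_1^{(s')}(x').$$

By (5), the norm of each term integrates to $O_P(\varepsilon^2)$, uniformly in $s$. The derivative in $s$ is symmetric. Freezing $g_1$ thus costs only $O_P(\varepsilon^2)$, as required. $\square$

### B Proof of Proposition 2

The Align updates depend on $\tilde\theta_t$ only through the forward pass. We show that the forward pass is stable at initialization, transfer this to the gradient flow trajectory, and compare the updates.

Let $F(\theta)$ list $\phi_1,\dots,\phi_{N-1}$ and $f$ at all the inputs.

**Lemma 4.** *There is a constant $C_0$ for which the closed set*

$$E=\big\{\theta:\ |F(\theta+u)-F(\theta)|\le C_0(|u|+\varepsilon)\text{ for all }|u|\le1\big\}$$

*satisfies $\gamma(E^c)\le C\varepsilon^{3/2}$.*

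*Proof.* Fix an input and $\rho\in(0,1]$, and let $S_l=\{\phi_l(\theta+u)-\phi_l(\theta):|u|\le\rho\}$. Starting from $S_0=\{0\}$, we show inductively that, outside probability $C\varepsilon^2$,

$$\operatorname{rad}S_l\le C\varepsilon\rho,\qquad \operatorname{wid}S_l\le C\rho.\tag{6}$$

Condition on the first $l$ layers. Assume (6) and, by Lemma 1(b), $|\phi_l|\le C$. Put $W=W_{l+1}$ and $n=m_{l+1}$. Every increment $z_{l+1}(\theta+u)-z_{l+1}(\theta)$ with $|u|\le\rho$ lies within distance $C\rho$ of $WS_l$.

Chevet's inequality gives $\mathbb E\operatorname{rad}(WS_l)\le C\rho(1+\varepsilon\sqrt n)$. Also $\mathbb E\operatorname{wid}(WS_l)\le\sqrt n\operatorname{wid}S_l$, since $W^Tw/|w|$ is standard Gaussian. Both functions of $W$ are $C\varepsilon\rho$-Lipschitz, so each exceeds its mean by $\rho$ with probability at most $C\varepsilon^2$. Outside these events, the set of increments of $z_{l+1}$ has

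$$\text{radius at most }C\rho(1+\varepsilon\sqrt n),\qquad\text{width at most }C\rho\sqrt n.$$

For a hidden layer, apply the $Cn^{-1/2}$-Lipschitz map $s\mapsto n^{-1/2}\big(\sigma(z_{l+1}+s)-\sigma(z_{l+1})\big)$, which fixes $0$. This gives (6) for $l+1$. For the output layer, $n$ is fixed, so the increments of $f$ are at most $C\rho$.

Take a union bound over the inputs and the dyadic $\rho\in[\varepsilon,1]$. Each $|u|\le1$ has such a $\rho$ with $|u|\le\rho\le2(|u|+\varepsilon)$. The total failure probability is at most $C\varepsilon^2(1+\log m)\le C\varepsilon^{3/2}$. $\square$

**Proof of Proposition 2.** Since $v\lesssim1$, Lemma 4 and Hölder's inequality give $\mathbb E[|v|1_{E^c}]\le C\varepsilon^{5/4}$. By Lemma 2, the length of the gradient flow path outside $E$ is $O_P(\varepsilon^{5/4})$. With probability tending to one, this length is less than $\varepsilon$ and $\theta_0\in E$.

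On this event, every $\theta_t$ lies within $\varepsilon$ of a point of $E$. Comparing with that point gives, for $\varepsilon\le\frac12$,

$$|F(\theta_t+u)-F(\theta_t)|\le C_0(|u|+4\varepsilon)\qquad\text{for all }t\le T,\ |u|\le\tfrac12.\tag{7}$$

Let $d_t=|\tilde\theta_t-\theta_t|$. While $d_t\le\frac12$, (5) and (7) show that each factor in an Align update differs from its gradient flow counterpart by $O_P(1)\,(d_t+\varepsilon)$. The gradient flow factors are themselves $O_P(1)$. Subtracting the two versions of (1) therefore gives

$$d_t\le\Lambda\int_0^t(d_s+\varepsilon)\,ds,$$

where $\Lambda=O_P(1)$ does not depend on $t$. By Grönwall's inequality, $d_t\le\varepsilon e^{\Lambda T}=O_P(\varepsilon)$.

With probability tending to one, this bound is below $\frac12$. The Align solution then exists and obeys the bound on all of $[0,T]$. Taking $u=\tilde\theta_t-\theta_t$ in (7) proves the proposition. $\square$
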